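\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\PP}{\mathcal P}
\newcommand{\Q}{\mathcal Q}
\newcommand{\M}{\mathcal M}
\newcommand{\LC}{\mathcal L_C}
\newcommand{\LI}{\mathcal L_{CI}}
\newcommand{\E}{\mathsf E}
\newcommand{\at}{\mathrm{at}}
\newcommand{\acc}{\mathrm{acc}}

\begin{document}
\title[Two definitions of probabilistic common knowledge]{Two Definitions of Probabilistic Common Knowledge: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Probabilistic common knowledge can be defined by the recursion of Fagin and Halpern or, following Monderer and Samet, as the conjunction of all iterates of ``everyone knows that the probability is at least $r$''. We compare the two operators in propositional logic with finitely many agents, on every class of models given by a combination of nine standard conditions. On each class, either one fixed scheme defines the second operator from the first, or adding the second operator makes the set of valid formulas not recursively enumerable. For countably additive models the two alternatives are decidability and $\Pi^1_1$-hardness, while the logic without the second operator is always decidable. We also prove that adding Morris's iterated $r$-belief, for any rational $0<r<1$, gives a $\Pi^1_1$-complete logic on countable two-agent partition models with a full-support common prior.
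\end{abstract}

\maketitle

\section{Introduction}

Probabilistic versions of common knowledge are used in game theory and distributed computing to describe agents who coordinate without being certain. Let $E_G^r\varphi$ say that every agent in a group $G$ knows that $\varphi$ has probability at least $r$. One can iterate this operator in two ways:
\begin{align*}
C_G^r\varphi&:\quad E_G^r\varphi\wedge E_G^r(\varphi\wedge E_G^r\varphi)\wedge E_G^r(\varphi\wedge E_G^r(\varphi\wedge E_G^r\varphi))\wedge\cdots,\\
I_G^r\varphi&:\quad E_G^r\varphi\wedge E_G^rE_G^r\varphi\wedge E_G^rE_G^rE_G^r\varphi\wedge\cdots.
\end{align*}
The first definition is due to Fagin and Halpern \cite{FH}. The second was introduced by Monderer and Samet \cite{MS} for partition models.

Tomovi\'c, Ognjanovi\'c and Doder \cite{TOD} consider both definitions on much more general models, with arbitrary accessibility relations and finitely additive measures. They propose an infinitary axiomatization of a first-order logic with $C_G^r$, and remark that exchanging one axiom and one rule adapts it to $I_G^r$. They justify the infinitary rules by the failure of compactness and by the fact that first-order validity is not recursively enumerable.

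\smallskip

From this point of view the choice of definition looks like a matter of convenience. We ask whether it remains so when the quantifiers are removed. \emph{On which models can $I_G^r$ be expressed by $C_G^r$, and what happens to the propositional logic on the other models?}

We answer this for finitely many agents and every set $\Gamma$ of the following nine conditions: seriality, reflexivity, symmetry, transitivity, Euclideanness, and the four conditions discussed in \cite[Section 6]{TOD}, namely consistency, objectivity, state-determined probability and uniformity. Definition \ref{def tame} lists certain sets $\Gamma$, which we call \emph{tame}. Our main result (Theorem \ref{thm main}) is the following dichotomy.
\begin{itemize}
\item If $\Gamma$ is tame, then $I_G^r\varphi$ is equivalent to $E_G^r\varphi\wedge C_G^rE_G^rE_G^r\varphi$, and the logic of the countably additive models is decidable.
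\item Otherwise, for every rational $0<r<1$, the operator $I^r_\A$ of the group $\A$ of all agents is not definable. Once it is added, the valid formulas are not recursively enumerable. They form a $\Pi^1_1$-hard set if countable additivity or consistency is assumed.
\end{itemize}
Without the operators $I_G^r$, the logic of the countably additive models is decidable for every $\Gamma$.

The two main classes of \cite{TOD}, that of all measurable models and that of the consistent ones, are both on the negative side, even with one agent. So under the second definition, their propositional fragments already have no effective finitary axiomatization that is even weakly complete.

The partition models of Monderer and Samet are on the positive side. However, Morris \cite{Morris} observed that on those models the hierarchy ``1 believes that 2 believes that 1 believes\dots'' gives a further notion, iterated $r$-belief. We show that for rational $0<r<1$ it yields a $\Pi^1_1$-complete logic on countable two-agent partition models with a full-support common prior (Theorem \ref{thm prior}).

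\smallskip

The earlier comparisons of iterative and fixed-point common belief that we know concern equivalence of the definitions and completeness of fixed-point calculi. For partition models and their measure-theoretic generalizations, see \cite{MS,KM}; for monotone belief operators, see \cite{LM,Heifetz}. The idea that introspection makes the iterates decrease comes from \cite{MS}, and our positive cases extend it. We know of no earlier undecidability result for the propositional logic of $I_G^r$ or of Morris's operator.

On unconstrained discrete models, decidability with $C_G^r$ is covered by work on the coalgebraic $\mu$-calculus \cite{CKP,HS}. To treat all nine conditions together we use unravelling and Rabin's theorem, a standard method in modal logic \cite{Gabbay}.

Among the negative results, the closest is the high undecidability of probabilistic CTL, proved by Chodil and Ku\v cera \cite{CK}. Like them, we simulate recurrent counter machines. They store counters in real probabilities and use probabilities of events that involve two steps. Our language has only one-step thresholds, and we store counters as lengths of paths. The use of iteration to compare lengths is familiar from other modal logics \cite{DGK,MM}. Here the comparison must be made by iterating one fixed monotone operator, without relativization.

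\smallskip

Section 2 fixes the syntax and semantics. Section 3 treats the tame classes, and Section 4 gives the decision procedure. Section 5 contains the reduction and the dichotomy theorem. Section 6 deals with common priors, and Section 7 concludes.

\section{Syntax and semantics}

\subsection{Syntax}

Let $\A=\{1,\dots,|\A|\}$ be a finite nonempty set of agents. Groups $G$ are nonempty subsets of $\A$, and thresholds are rational numbers in $[0,1]$.

\begin{definition}[Formula]
The formulas of $\LC$ are built from countably many propositional letters using $\neg$, $\wedge$ and the unary operators $K_i$, $P_{i,\geq r}$, $C_G$ and $C_G^r$. The language $\LI$ also has the operators $I_G^r$.
\end{definition}

We use the usual Boolean abbreviations. In addition, $P_{i,\leq r}\varphi$ is $P_{i,\geq 1-r}\neg\varphi$, $P_{i,>r}\varphi$ is $\neg P_{i,\leq r}\varphi$, and
\begin{gather*}
E_G\varphi=\bigwedge_{i\in G}K_i\varphi,\qquad E_G^r\varphi=\bigwedge_{i\in G}K_iP_{i,\geq r}\varphi,\\
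(F_G^r)^0\varphi=\top,\qquad (F_G^r)^{m+1}\varphi=E_G^r(\varphi\wedge(F_G^r)^m\varphi).
\end{gather*}
Thus $\LC$ is the propositional part of the language of \cite{TOD}.

\subsection{Semantics}

\begin{definition}[Model]
A model is a tuple $M=(S,V,\K,\PP)$. Here $S$ is a nonempty set of states, $V$ assigns a subset of $S$ to each letter, and each $\K_i$ is a binary relation on $S$. Each space $\PP(i,s)=(S_{i,s},\chi_{i,s},\mu_{i,s})$ consists of a nonempty sample set $S_{i,s}\subseteq S$, an algebra of its subsets, and a finitely additive probability on that algebra. Letters and connectives are interpreted as usual, and
\begin{itemize}
\item $s\models K_i\varphi$ iff $t\models\varphi$ for all $t\in\K_i(s)$;
\item $s\models P_{i,\geq r}\varphi$ iff $\mu_{i,s}(\{t\in S_{i,s}\mid t\models\varphi\})\geq r$;
\item $s\models C_G\varphi$ iff $s\models(E_G)^m\varphi$ for all $m\geq1$;
\item $s\models C_G^r\varphi$ iff $s\models(F_G^r)^m\varphi$ for all $m\geq0$;
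\item $s\models I_G^r\varphi$ iff $s\models(E_G^r)^m\varphi$ for all $m\geq1$.
\end{itemize}
All the sets in the second clause are required to be measurable. The model is \emph{countably additive} if all its algebras are $\sigma$-algebras and all its measures are countably additive.
\end{definition}

We refer to a space by its measure $\mu$, and write $\mu(\varphi)$ for the measure of the set of sample points satisfying $\varphi$. Put
\[
\Q_G(s)=\{\PP(i,t)\mid i\in G,\ t\in\K_i(s)\}.
\]
Then $s\models E_G^r\varphi$ iff $\mu(\varphi)\geq r$ for every $\mu\in\Q_G(s)$.

The operator $E_G^r$ is monotone, so the truth sets of the formulas $(F_G^r)^m\varphi$ decrease with $m$. By continuity of measures, countably additive models validate
\begin{equation}\label{fix}
C_G^r\varphi\to E_G^r(\varphi\wedge C_G^r\varphi).
\end{equation}
For $r\in\{0,1\}$, the operator $E_G^r$ distributes over finite conjunctions in every model. Hence $C_G^r$ and $I_G^r$ coincide for these two thresholds.

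\subsection{Classes of models}

The conditions D, T, B, 4 and 5 say that every $\K_i$ is, respectively, serial, reflexive, symmetric, transitive and Euclidean. The other four conditions come from \cite{FH}:
\begin{itemize}[leftmargin=4.5em]
\item[CON:] $S_{i,s}\subseteq\K_i(s)$;
\item[OBJ:] $\PP(i,s)=\PP(j,s)$ for all agents $i,j$;
\item[SDP:] $\PP(i,t)=\PP(i,s)$ whenever $t\in\K_i(s)$;
\item[UNIF:] $\PP(i,t)=\PP(i,s)$ whenever $t\in S_{i,s}$.
\end{itemize}
Note that CON and SDP together imply UNIF. For a set $\Gamma$ of these nine conditions, $\M_\Gamma$ is the class of models satisfying $\Gamma$, and $\M_\Gamma^\sigma$ is its subclass of countably additive models.

\begin{definition}[Tame set]\label{def tame}
The set $\Gamma$ is \emph{tame} if at least one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\Gamma$ contains \textup{CON} and one of \textup{B, 5, SDP, UNIF};
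\item $\Gamma$ contains \textup{UNIF} and \textup{T};
\item $\Gamma$ includes one of the sets $\{\mathrm{UNIF},\mathrm{SDP}\}$, $\{\mathrm{UNIF},\mathrm B,4\}$, $\{\mathrm{UNIF},\mathrm B,5\}$, and in addition $\mathrm D\in\Gamma$ or $\mathrm{OBJ}\in\Gamma$ or $|\A|=1$;
\item $\Gamma$ contains \textup{CON} and \textup{4}, and $|\A|=1$.
\end{enumerate}
\end{definition}

\noindent\emph{Example.} Suppose that $|\A|\geq2$ and, as in \cite{TOD}, only the last four conditions are used. Then seven of the sixteen sets are tame: those that include $\{\mathrm{CON},\mathrm{SDP}\}$, $\{\mathrm{CON},\mathrm{UNIF}\}$ or $\{\mathrm{OBJ},\mathrm{SDP},\mathrm{UNIF}\}$. If instead $\Gamma$ contains T and 5, so that the $\K_i$ are equivalence relations, then $\Gamma$ is tame iff it contains CON or UNIF.

\section{Definability in the tame classes}

The first three cases of Definition \ref{def tame} share a weak form of introspection.

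\begin{lemma}\label{lem return}
Suppose that \textup{(a)}, \textup{(b)} or \textup{(c)} holds and $M\in\M_\Gamma$. If $\mu\in\Q_G(s)$ and $u$ is a sample point of $\mu$, then $\Q_G(u)$ is empty or contains $\mu$.
\end{lemma}

\begin{proof}
Let $\mu$ be $\PP(i,t)$, where $i\in G$ and $t\in\K_i(s)$.

Suppose first that CON holds together with B or 5. Then $u\in\K_i(t)$. Under B we get $t\in\K_i(u)$. Under 5 we first get $t\in\K_i(t)$, and then $t\in\K_i(u)$. In both cases $\mu\in\Q_G(u)$.

In all remaining cases UNIF holds in $M$, so $\mu$ is $\PP(i,u)$. Under T we have $u\in\K_i(u)$. Under CON we have $u\in S_{i,t}=S_{i,u}\subseteq\K_i(u)$. This settles (a) and (b).

In case (c), let $k\in G$ and $\K_k(u)\neq\emptyset$. Then $\PP(k,u)\in\Q_G(u)$, either by SDP or because B together with 4 or 5 gives $u\in\K_k(u)$. Under D we can take $k=i$. Under OBJ, or with one agent, any such $k$ will do, and if there is none then $\Q_G(u)=\emptyset$.
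\end{proof}

\begin{theorem}[Definability]\label{thm def}
If $\Gamma$ is tame, then every formula
\[
I_G^r\varphi\leftrightarrow\bigl(E_G^r\varphi\wedge C_G^r(E_G^r)^2\varphi\bigr)
\]
is valid in $\M_\Gamma$.
\end{theorem}

\begin{proof}
Write $\E$ for $E_G^r$ and $\E^m$ for its iterates, and put $\theta=\E^2\varphi$.

In cases (a)--(c) we show that $\E\theta\to\theta$ is valid. Let $s\models\E\theta$ and $\mu\in\Q_G(s)$, so that $\mu(\theta)\geq r$. If some sample point $u\models\theta$ has $\Q_G(u)\neq\emptyset$, then $\mu\in\Q_G(u)$ by Lemma \ref{lem return}, and so $\mu(\E\varphi)\geq r$. Otherwise every sample point satisfying $\theta$ satisfies $\E\varphi$ vacuously, and again $\mu(\E\varphi)\geq r$. Thus $s\models\theta$.

By monotonicity, every $\E^m\theta$ implies $\theta$. By induction, $(F_G^r)^m\theta$ is then equivalent to $\E^m\theta$ for $m\geq1$. So $C_G^r\theta$ holds iff $\E^m\varphi$ holds for all $m\geq2$, as required.

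In case (d), let $\mu\in\Q_G(s)$ and let $u$ be a sample point of $\mu$. By CON and transitivity, $\Q_G(u)\subseteq\Q_G(s)$. Hence $\E\psi\to\E^2\psi$ is valid for every $\psi$. So $\E\varphi$ implies $I_G^r\varphi$. Moreover $\theta$ implies $\E\theta$, and therefore, by induction, every $(F_G^r)^m\theta$. Both sides of the stated formula are thus equivalent to $\E\varphi$.
\end{proof}

\section{Decidability for the Fagin--Halpern operator}

We use Rabin's theorem \cite{Rabin}: the monadic second-order (MSO) theory of the full tree of words over a finite alphabet, with its successor functions, is decidable, uniformly in the alphabet.

\begin{theorem}[Decidability]\label{thm dec}
For every $\Gamma$, validity of $\LC$-formulas in $\M_\Gamma^\sigma$ is decidable. Every $\LC$-formula satisfiable in this class has a countable model in the class whose sample sets are finite.
\end{theorem}

\begin{proof}
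We may assume that $\Gamma$ contains UNIF if it contains CON and SDP. Define the \emph{index} $i^*$ of an agent $i$ to be $1$ if $\mathrm{OBJ}\in\Gamma$, and $i$ otherwise. Fix a formula $\varphi$, let $\Sigma$ be its set of subformulas, and put $b=4^{|\Sigma|}$.

Call two distributions on $\{1,\dots,b\}$ \emph{similar} if, for each threshold $r$ in $\varphi$, the same subsets have weight at least $r$. Each similarity class is given by finitely many rational linear inequalities. So we can compute a finite set $\mathcal D$ of rational representatives of these classes.

\smallskip\noindent\emph{Tree models.}
Consider a tree of words over the alphabet $\{K,P\}\times\A\times\{1,\dots,b\}$, whose nodes are labelled with sets of letters of $\varphi$. For each index $i^*$, a node may also \emph{own} a space. Such a space is a member of $\mathcal D$, read as a distribution on the $b$ children in the directions $(P,i^*,\cdot)$, all of which must then exist. The root owns a space for every index.

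Such a tree determines a model on its nodes. The space $\PP(i,x)$ is the one owned for $i^*$ by the nearest ancestor of $x$ that owns one, counting $x$ itself. Let $R_i$ connect $x$ to its $(K,i,\cdot)$-children and, if $\mathrm{CON}\in\Gamma$, also to the points of $S_{i,x}$. Let $\K_i$ be the least relation containing $R_i$ that satisfies those of T, B, 4, 5 which are in $\Gamma$.

This relation is MSO-definable. Indeed, obtain $R$ from $R_i$ by adding the identity if $\mathrm T\in\Gamma$ and the converse if $\mathrm B\in\Gamma$. With composition written from left to right, $\K_i$ is
\[
R,\qquad R^+,\qquad R\cup R^{-1}(R\cup R^{-1})^*R,\qquad\text{or}\qquad(R\cup R^{-1})^*R,
\]
according as $\Gamma$ contains neither of 4 and 5, only 4, only 5, or both.

Two spaces are equal iff they have the same owner and index, so the conditions in $\Gamma$ are MSO-expressible. The truth set of each formula in $\Sigma$ is MSO-definable as well. A threshold comparison is a finite case distinction. By \eqref{fix} and monotonicity, the truth set of $C_G^r\psi$ is the largest $X$ with $X\subseteq E_G^r(\psi\wedge X)$, and the same holds for $C_G\psi$ with $E_G$. By Rabin's theorem we can therefore decide whether some tree model satisfies $\Gamma$ and has $\varphi$ true at its root.

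It remains to build such a tree model from $M\in\M_\Gamma^\sigma$ and a state $s_0\models\varphi$.

\smallskip\noindent\emph{Samples and witnesses.}
For $\gamma=C_G^r\psi\in\Sigma$, put $\gamma_m=(F_G^r)^m\psi$. For $\gamma=C_G\psi\in\Sigma$, define $\gamma_m$ by the same recursion with $E_G$ in place of $E_G^r$. In both cases $\gamma$ is the conjunction of the decreasing sequence $(\gamma_m)$.

Let $\mu$ be a space of $M$. For each $\gamma=C_G^r\psi\in\Sigma$, select the formula $\gamma_m$ with the least $m$ such that $\mu(\psi\wedge\gamma_m)<r$, if there is one. The selected formulas and the formulas of $\Sigma$ divide the sample set into at most $b$ nonempty atoms. Choose one point in each atom and give it the measure of that atom. Pad the list to length $b$ with repeated points of weight zero, and replace the distribution by its representative in $\mathcal D$. We call the result a \emph{sample} of $\mu$.

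For each state $s$, choose the following \emph{witnesses}, each of which is an agent $i$ with a state $t\in\K_i(s)$:
\begin{itemize}
\item one for each $i$ with $\K_i(s)\neq\emptyset$;
\item one with $t\not\models\psi$, for each $K_i\psi\in\Sigma$ false at $s$;
\item one that refutes $\gamma_{m+1}$ at $s$, for each $\gamma$ as above that is false at $s$, where $m$ is least with $s\not\models\gamma_{m+1}$.
\end{itemize}
In the last item we have $i\in G$, and $\mu_{i,t}(\psi\wedge\gamma_m)<r$ if $\gamma=C_G^r\psi$, or $t\not\models\psi\wedge\gamma_m$ if $\gamma=C_G\psi$. Each agent has at most $|\Sigma|+1\leq b$ witnesses.

\smallskip\noindent\emph{Unravelling.}
We build the tree together with a map $h$ into $M$ that sends the root to $s_0$. A node $x$ gets the letters of $h(x)$, and its $(K,i,\cdot)$-children correspond to the witnesses of $h(x)$ for $i$. For each index $i^*$, the node owns a sample of $\PP(i^*,h(x))$, and the corresponding children are mapped to the chosen points. There are two exceptions, in which $x$ owns no space for $i^*$:
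\begin{itemize}
\item $\mathrm{SDP}\in\Gamma$ and $x$ is a $(K,k,\cdot)$-child with $k^*=i^*$;
\item $\mathrm{UNIF}\in\Gamma$ and $x$ is a $(P,i^*,\cdot)$-child.
\end{itemize}
In both exceptions, the images of $x$ and of its parent have the same space for $i$. Hence $\PP(i,x)$ is always a sample of $\PP(i,h(x))$. It follows that $h$ maps $R_i$ into the relation $\K_i$ of $M$. Since $M$ satisfies $\Gamma$, the same holds for the closure of $R_i$.

The tree model satisfies $\Gamma$. Only SDP is not immediate from the construction. If $\mathrm{SDP}\in\Gamma$, then $R_i$-related nodes have the same space for $i$; for the edges added under CON this uses UNIF. Having the same space is an equivalence relation, so it also contains the closure of $R_i$.

\smallskip\noindent\emph{Truth.}
We show by induction on formulas in $\Sigma$ that $x$ and $h(x)$ agree on them. The Boolean cases are clear. The case of $K_i$ uses the witnesses and the fact that $h$ preserves $\K_i$. The case of $P_{i,\geq r}$ follows from the choice of samples.

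Let $\gamma=C_G^r\psi$ and $X=\{x\mid h(x)\models\gamma\}$. By \eqref{fix} in $M$ and the choice of samples, $X\subseteq E_G^r(\psi\wedge X)$ in the tree. So $\gamma$ holds throughout $X$.

For the converse, we show by induction on $m$ that $h(x)\not\models\gamma_m$ implies $x\not\models\gamma_m$. This is vacuous for $m=0$. For the step we may assume that $\gamma_{m+1}$ is the first approximant false at $h(x)$. Then $x$ has a $(K,i,\cdot)$-child $y$, with $i\in G$, such that $\mu_{i,h(y)}(\psi\wedge\gamma_m)<r$. The formula selected for this space is $\gamma_l$ for some $l\leq m$. By the two induction hypotheses, every sample point satisfying $\psi\wedge\gamma_l$ in the tree has an image satisfying it in $M$. Thus $\mu_{i,y}(\psi\wedge\gamma_l)<r$, and $x$ satisfies neither $\gamma_{l+1}$ nor $\gamma_{m+1}$.

For $C_G\psi$ the argument is the same, with the witness $y$ itself refuting $\psi\wedge\gamma_m$.
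\end{proof}

\section{Undecidability for the iterated operator}\label{sec undec}

We proceed in three steps. We first write a formula that forces any model to follow the moves of a counter machine. We then satisfy the formula in a Markov chain. Finally, we reproduce this chain in every class that is not tame.

Fix rationals $0<r<1$ and $\beta>0$ with $5\beta<\min(r,1-r)$, and write $\Q$ for $\Q_\A$. Let $\xi$ be a Boolean combination of expressions $P_{\geq a}\alpha$ written without an agent, and let $\xi_i$ be the result of inserting the agent $i$ in these outer operators. Put
\[
[\forall]\xi=\bigwedge_{i\in\A}K_i\xi_i,\qquad[\exists]\xi=\neg[\forall]\neg\xi.
\]
These formulas say that every space, or some space, in $\Q(s)$ satisfies $\xi$. We write
\[
\E=E_\A^r=[\forall]P_{\geq r},\qquad\Box=E_\A^1=[\forall]P_{\geq1},\qquad\Diamond=\neg\Box\neg.
\]
Superscripts on $\E$, $\Box$, $\Diamond$ and on the operators $N_j$ below denote iteration.

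\subsection{Encoding counter machines}

A \emph{machine} has finitely many control states, some of which are accepting, an initial state $q_0$, and finitely many transitions $\tau=(q,Z,d_1,d_2,q')$. Here $Z\subseteq\{1,2\}$, $d_k\in\{-1,0,1\}$, and $d_k\geq0$ for $k\in Z$. The transition is enabled at a configuration $\kappa=(q,c_1,c_2)$ if $Z=\{k\mid c_k=0\}$. It then leads to $\kappa'=(q',c_1+d_1,c_2+d_2)$, and we write $\kappa\to\kappa'$. A \emph{run} is an infinite sequence of moves from $\kappa_0=(q_0,0,0)$. It is \emph{recurrent} if it visits accepting states infinitely often.

We use two known facts. Existence of a recurrent run is $\Sigma^1_1$-hard \cite{Harel,AH}. Halting of deterministic machines started at $\kappa_0$ is $\Sigma^0_1$-complete \cite{Minsky}.

By taking a product with $\mathbb Z_4$, we assume that each control state has a \emph{colour} in $\mathbb Z_4$ and that every transition adds $1$ to the colour. A transition has the colour of its source.

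We use a letter $\tau$ for each transition, letters $w_j,f_j$ for $j\in\mathbb Z_4$, letters $e_1,e_2$, and \emph{test letters} $t_{\tau,k}$ for $k=1,2$. Let $g$ be the disjunction of all transition letters. Let $\at(q)$ be the disjunction of those with source $q$, and $\acc$ the disjunction of those with an accepting source. Put
\begin{align*}
N_j\alpha&=[\exists]\bigl(P_{\geq r-\beta}(w_j\wedge\alpha)\wedge P_{\geq1-r-\beta}(f_j\wedge\neg w_j)\bigr),\\
x_{j,k}&=\neg e_k\wedge N_je_k.
\end{align*}
A configuration $\kappa=(q,c_1,c_2)$, where $q$ has colour $j$, is represented by
\[
\widehat\kappa=\at(q)\wedge\bigwedge_{k=1,2}\Box\bigl(w_j\to N_j^{c_k+1}x_{j,k}\bigr).
\]

The intended picture is as follows. Each configuration has a \emph{wire}, a path of $w_j$-states on which $N_j$ means ``next'' and $x_{j,k}$ marks position $c_k+2$. Each application of $\E$ moves truth values one step towards the start of a wire. A test letter is false at exactly one position of the current wire, and true at exactly one position of the next wire. The state representing the configuration takes the disjunction of the two signals. For $\E^mt_{\tau,k}$ to hold there for all $m$, the two exceptional values must arrive together. The letter $f_j$ marks states that stay false during the tests of colour $j$.

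Let $\Theta$ be the conjunction of the following formulas. In (A1)--(A3), $j$ ranges over $\mathbb Z_4$. In the others, $\tau=(q,Z,d_1,d_2,q')$ ranges over the transitions and $j$ is its colour. Throughout, $k\in\{1,2\}$.
\begin{enumerate}[label=(A\arabic*),itemsep=2pt]
\item $f_j\to[\exists]P_{>1-r}f_j$
\item $w_j\to[\exists]\bigl(P_{\geq1-\beta}(w_j\vee f_{j-1})\wedge P_{\geq1-r-\beta}(f_j\wedge\neg w_j)\bigr)$
\item $e_k\to\neg N_j\neg e_k$
\item $\tau\to\Diamond g\wedge\Box(g\to\at(q'))\wedge\bigwedge_{\tau'\neq\tau}\neg\tau'$
\item $\tau\to\Diamond\bigl(w_j\wedge\bigwedge_{k\in Z}\neg N_j^2\neg e_k\wedge\bigwedge_{k\notin Z}\neg N_j^2e_k\bigr)$
\item $\tau\to[\forall]\bigl(P_{>0}w_j\to P_{\geq1-r}(f_{j-1}\wedge\neg w_j)\bigr)$
\item $\tau\to[\forall]\bigl(P_{>0}g\to P_{\geq1-r}((f_j\vee w_j)\wedge\neg g)\bigr)$
\item $t_{\tau,k}\to\neg f_j\wedge(w_j\to\neg x_{j,k})\wedge\bigl(w_{j+1}\to N_{j+1}^{1+d_k}x_{j+1,k}\bigr)$
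\item $\tau\to I_\A^r\,t_{\tau,k}$
\end{enumerate}

Since measures may be only finitely additive, we can discard only finitely many null sets at a time. Write $\Xi\Vdash\alpha$ if, for some $L$, the formula $\bigwedge_{0\leq l\leq L}\Box^l\Xi\to\alpha$ is valid in all models. Since $\Box$ is a normal modal operator, these $\alpha$ are closed under finite conjunction, valid implication and prefixing by $\Box$. So, when we argue at a state $s$, we may assume that finitely many formulas derived earlier hold at $s$ and have probability $1$ in every space of $\Q(s)$. In particular, a derived implication can be used inside $\Box$ and $N_j$.

\begin{lemma}[Step lemma]\label{lem step}
For every configuration $\kappa$,
\[
\Theta\Vdash\widehat\kappa\to\Box\Bigl(g\to\bigvee_{\kappa\to\kappa'}\widehat{\kappa'}\Bigr).
\]
\end{lemma}

\begin{proof}
All formulas below are derived from $\Theta$ in the sense of $\Vdash$. Let $\kappa=(q,c_1,c_2)$, and consider a transition $\tau=(q,Z,d_1,d_2,q')$ of colour $j$.

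Iterating (A3) gives $N_j^m\neg e_k\to\neg e_k$ for all $m$. Hence $N_j^{c_k+1}x_{j,k}$ implies $N_j^2\neg e_k$ if $c_k>0$. It implies $N_j^2e_k$ if $c_k=0$. By (A5), we obtain $\widehat\kappa\to\neg\tau$ whenever $\tau$ is not enabled at $\kappa$.

Suppose now that $\tau$ leads from $\kappa$ to $\kappa'$. It suffices to derive $\widehat\kappa\wedge\tau\to\Box(g\to\widehat{\kappa'})$. Fix $k$, and write $t=t_{\tau,k}$, $c=c_k$, $d=d_k$. We derive the following for all $m\geq0$:
\begin{align}
f_j&\to\neg\E^mt,\label{s1}\\
w_j\wedge N_j^mx_{j,k}&\to\neg\E^mt,\label{s2}\\
w_{j+1}\wedge\E^mt&\to N_{j+1}^{m+1+d}x_{j+1,k}.\label{s3}
\end{align}
For $m=0$ they follow from (A8). Assume them for $m$.

At an $f_j$-state, (A1) and \eqref{s1} give a space with $\mu(\E^mt)<r$. This proves \eqref{s1} for $m+1$.

At a state satisfying $N_j^{m+1}x_{j,k}$, some space gives total measure at least $1-2\beta$ to the disjoint events $w_j\wedge N_j^mx_{j,k}$ and $f_j\wedge\neg w_j$. By \eqref{s1} and \eqref{s2}, it has $\mu(\E^mt)\leq2\beta<r$. This proves \eqref{s2} for $m+1$.

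At a state satisfying $w_{j+1}\wedge\E^{m+1}t$, take the space given by (A2). It has $\mu(w_{j+1}\vee f_j)\geq1-\beta$ and $\mu(\E^mt)\geq r$. By \eqref{s1}, it has $\mu(w_{j+1}\wedge\E^mt)\geq r-\beta$. Together with \eqref{s3} and the second conjunct in (A2), this proves \eqref{s3} for $m+1$.

Next we derive
\begin{align}
\widehat\kappa\wedge\tau&\to\Box(g\to\E^{c+1}t),\label{s4}\\
\at(q')\wedge\E^{c+1}t&\to\Box(w_{j+1}\to\E^ct).\label{s5}
\end{align}
For \eqref{s4}, let $s\models\widehat\kappa\wedge\tau$, and let $\mu\in\Q(s)$ have $\mu(g)>0$. By (A9), $s\models\E^{c+2}t$, so $\mu(\neg\E^{c+1}t)\leq1-r$. By (A7), \eqref{s1}, \eqref{s2} and the definition of $\widehat\kappa$, we already have $\mu(\neg g\wedge\neg\E^{c+1}t)\geq1-r$. Therefore $\mu(g\wedge\neg\E^{c+1}t)=0$.

For \eqref{s5}, let $s$ satisfy the antecedent, and let $\mu\in\Q(s)$ have $\mu(w_{j+1})>0$. Then $\mu(\neg\E^ct)\leq1-r$. By (A6) for the colour $j+1$ and \eqref{s1}, $\mu(\neg w_{j+1}\wedge\neg\E^ct)\geq1-r$. Therefore $\mu(w_{j+1}\wedge\neg\E^ct)=0$.

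Combining \eqref{s4}, \eqref{s5} and \eqref{s3}, we get
\[
\widehat\kappa\wedge\tau\to\Box\bigl(g\to\Box(w_{j+1}\to N_{j+1}^{c+d+1}x_{j+1,k})\bigr).
\]
This holds for both $k$, and (A4) supplies the conjunct $\at(q')$ of $\widehat{\kappa'}$.
\end{proof}

To express recurrence, let $\Theta^+$ be the conjunction of $\Theta$ with
\begin{equation}\label{rec}
g\to\Box(g\vee C_\A^1\neg g)\wedge\neg C_\A^1\neg\acc,
\end{equation}
and put
\[
\Phi=\widehat{\kappa_0}\wedge\Theta^+\wedge C_\A^1\Theta^+\wedge C_\A\Theta^+.
\]
Recall that $C_\A^1\alpha$ is the conjunction of the formulas $\Box^m\alpha$, $m\geq1$.

\begin{lemma}\label{lem sound}
If $\Phi$ is satisfiable, then an accepting configuration is reachable from $\kappa_0$. If $\Phi$ is satisfiable in a model that is countably additive or satisfies \textup{CON}, then the machine has a recurrent run.
\end{lemma}

\begin{proof}
Write $\to^m$ for $m$ moves. We claim that
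\begin{equation}\label{many}
\Theta^+\Vdash\widehat\kappa\to\Box^m\Bigl(g\to\bigvee_{\kappa\to^m\kappa'}\widehat{\kappa'}\Bigr).
\end{equation}
This is trivial for $m=0$. By Lemma \ref{lem step} and \eqref{rec}, $\widehat\kappa$ implies
\[
\Box\Bigl((\neg g\wedge C_\A^1\neg g)\vee\bigvee_{\kappa\to\kappa'}\widehat{\kappa'}\Bigr).
\]
The first disjunct implies $\Box^m\neg g$, and the induction hypothesis applies to the others. This gives \eqref{many} for $m+1$.

Suppose that $s$ satisfies $\widehat\kappa$ and all the formulas $\Box^l\Theta^+$, $l\geq0$. By \eqref{rec}, $s\models\Diamond^m\acc$ for some $m\geq1$. The disjunction in \eqref{many} is finite, so $s\models\Diamond^m(\widehat{\kappa'}\wedge\acc)$ for some $\kappa'$ with $\kappa\to^m\kappa'$. Transition letters exclude one another by (A4), so $\kappa'$ is accepting. Taking $\kappa=\kappa_0$ proves the first statement.

For the second, let $\Omega=\Theta^+\wedge C_\A^1\Theta^+$ in the countably additive case, and $\Omega=\Theta^+\wedge C_\A\Theta^+$ under CON. Then $\Omega\to\Box\Omega$ holds throughout the model. In the first case this follows from \eqref{fix}. In the second, $\Omega$ implies $K_iK_i\Omega$, and hence $K_iP_{i,\geq1}\Omega$.

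The preceding argument thus applies at every state satisfying $\Omega\wedge\widehat\kappa$. It yields a state satisfying $\Omega\wedge\widehat{\kappa'}$, where $\kappa'$ is accepting and is reached from $\kappa$ in at least one move. Repeating this gives a recurrent run.
\end{proof}

\subsection{The intended model}\label{sec intended}

We regard a Markov chain with transition distributions $\pi_v$ as a model in which every $\K_i$ is the identity and $\PP(i,v)=\pi_v$. Then $\Q(v)=\{\pi_v\}$. The chain below has small backward steps and free parameters $\varepsilon_n$, both of which are needed in Section \ref{sec prior}.

Fix a run with configurations $\kappa_n=(q_n,c_1(n),c_2(n))$ and transitions $\tau_n$, and fix numbers $\varepsilon_n\in(0,2\beta]$. Note that $c_k(n)\leq n$. We define a tree $U$ with root $s_0$ and weighted edges.

For $A\subseteq\mathbb Z_4$, an \emph{$A$-constant} is a node with a single child, which is a leaf and has weight $1-\beta$. Both nodes carry the letters $f_j$, $j\in A$. Each occurrence of a constant below is a new copy. The other nodes are $s_n$ and $u_{n,l}$, for $n\geq0$ and $1\leq l\leq n+3$. If $\tau_n$ has colour $j$, their children are as follows.
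\[
\begin{array}{c|l|l}
\text{node}&\text{child}&\text{weight}\\\hline
s_n&s_{n+1}&\varepsilon_n\\
&u_{n,1}&\varepsilon_n\\
&\text{a $\{j+2\}$-constant, called $z_n$}&r-\varepsilon_n-\beta\\
&\text{a $\{j-1,j,j+2\}$-constant}&1-r-\varepsilon_n\\\hline
u_{n,l}&u_{n,l+1},\text{ or a $\{j-1\}$-constant if $l=n+3$}&r\\
&\text{a $\{j-1,j\}$-constant}&1-r-\beta
\end{array}
\]
The node $s_n$ carries $\tau_n$ and $f_{j+2}$. The node $u_{n,l}$ carries $w_j$, and it carries $e_k$ iff $l\geq c_k(n)+3$.

The chain has two states $v$ and $\bar v$ for each $v\in U$. The distribution $\pi_v$ gives the children of $v$ their weights, and gives the remaining mass to $\bar v$. This remaining mass is $1$ at a leaf and $\beta$ elsewhere. If $v$ has parent $p$, put $\pi_{\bar v}=\pi_p$. From $\bar s_0$ the chain moves to $s_0$.

If $v$ is a leaf, $\bar v$ carries the same letters $f_j$ as $v$. A test letter holds at both $v$ and $\bar v$ if the consequent of its formula (A8) holds at $v$, and at neither otherwise. This is not circular, since the consequents contain no test letters. No other letters hold.

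\begin{lemma}\label{lem chain}
In this chain $\Theta$ holds at every state, and $s_0\models\widehat{\kappa_0}$. Moreover, $z_n\models\E^mt_{\tau_n,k}$ for all $n$, $m$ and $k$.
\end{lemma}

\begin{proof}
Fix $n$, and let $j$ be the colour of $\tau_n$. At $u_{n,l}$, the formula $N_j\alpha$ holds iff $l<n+3$ and $u_{n,l+1}\models\alpha$, while $N_{j'}\alpha$ is false for $j'\neq j$. So $x_{j,k}$ holds on this wire exactly at position $c_k(n)+2$. This gives (A3), (A5) and $s_n\models\widehat{\kappa_n}$.

Formulas (A2), (A4) and (A8) are immediate from the construction. Formula (A1) holds at $s_n$ because its two constants have total weight at least $1-5\beta>1-r$. It holds at a constant, its leaf and the barred copy of the leaf, because from each of these three states the chain stays among them with probability at least $1-\beta$.

For (A6), the node $s_{n+1}$ and the second constant below $s_n$ both carry $f_{j-1}$, and they have total weight $1-r$. For (A7), use $u_{n,1}$ and the same constant.

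It remains to check (A9). Put $t=t_{\tau_n,k}$ and $c=c_k(n)$. Call a state \emph{steady} if it satisfies $\E^mt$ for all $m\geq0$. If $j\notin A$, then an $A$-constant, its leaf and the barred leaf are steady, by induction on $m$ and since $1-\beta\geq r$. In particular $z_n$, $z_{n+1}$ and the constant at the end of the $n$-th wire are steady.

The letter $t$ holds at $s_n$, $\bar s_n$, $s_{n+1}$ and $\bar s_{n+1}$. If $n\geq1$, neither constant below $s_{n-1}$ carries $f_j$, and their total weight is at least $1-5\beta>r$. So $\bar s_n$ is steady in that case.

We prove $s_n\models\E^mt$ by induction on $m$. Let $m\geq1$, and assume the claim for all smaller values. Then $\bar s_n$ and $\bar s_{n+1}$ satisfy $\E^lt$ for all $l<m$. For $\bar s_{n+1}$ this holds because it has the distribution of $s_n$, and for $\bar s_0$ because it moves to $s_0$. The states $\bar s_n$ and $z_n$ thus contribute $r-\varepsilon_n$ to $\pi_{s_n}(\E^{m-1}t)$. It suffices to show that $u_{n,1}$ or $s_{n+1}$ satisfies $\E^{m-1}t$.

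Suppose $m\neq c+2$. Either $m\leq n+3$ and $u_{n,m}\models t$, or the wire reaches its steady end within $m-1$ steps from $u_{n,1}$. Each step along the wire has weight $r$, so $u_{n,1}\models\E^{m-1}t$.

Suppose $m=c+2$. The marker on the next wire is at position $c+d_k+2$, where $d_k=c_k(n+1)-c$. So $u_{n+1,c+1}\models t$, and hence $u_{n+1,1}\models\E^ct$. The states $u_{n+1,1}$, $\bar s_{n+1}$ and $z_{n+1}$ all satisfy $\E^ct$, and they have total probability $r$ from $s_{n+1}$. Thus $s_{n+1}\models\E^{c+1}t$.
\end{proof}

\begin{lemma}\label{lem realize}
If $\Gamma$ is not tame and the machine has a recurrent run, then $\Phi$ is satisfiable in $\M_\Gamma^\sigma$.
\end{lemma}

\begin{proof}
Unravel the chain of a recurrent run from $s_0$. This gives a tree $W$ whose nodes are the finite paths of positive probability. Each node $v$ has the letters of its last state, and a distribution $\pi_v$ whose sample set is the set of children of $v$. Erase the transition letters everywhere except at the paths $s_0s_1\cdots s_n$.

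The erasure does not affect formulas without transition letters. At the paths $s_0\cdots s_n$, it changes neither their own letters nor those of their children. So $\Theta$ still holds everywhere. Formula \eqref{rec} now holds too, because no $g$-node lies below a node outside this branch and the run is recurrent. Thus the Markov chain $W$ satisfies $\Theta^+$ everywhere and $\widehat{\kappa_0}$ at its root.

We build six models containing $W$. Some use a new copy $v'$ of each $v\in W$, at which no letter holds. Some use a new state $o$, at which exactly the test letters hold, and the one-point space $\delta_o$ on $\{o\}$. Call agent $1$ \emph{active} at the nodes of even depth, and all other agents active at the nodes of odd depth. Where no agent is named, the definition is the same for all agents. Each item begins with conditions that the model satisfies.

\begin{enumerate}[label=(\roman*),itemsep=3pt]
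\item D, T, B, 4, 5, OBJ, SDP. Take the Markov chain $W$ itself.

\item D, T, CON, OBJ. Add the copies and $o$. The space at $v'$ is $\pi_v$, and the space at $v$ and at $o$ is $\delta_o$. Take the reflexive closure of the edges from $v$ to $v'$, from $v$ to $o$, and from $v'$ to the children of $v$.

\item D, T, 4, CON, OBJ, for $|\A|\geq2$. Use the states, spaces and edges of (ii), but give agent $i$ the edge from $v$ to $v'$ only when $i$ is active at $v$. Take reflexive transitive closures. If $i$ is active at $v$, then $\K_i(v)$ consists of $v$, $v'$, $o$ and the children of $v$. Otherwise $\K_i(v)=\{v,o\}$.

\item D, 4, 5, OBJ, UNIF. Add the copies. The space at $v'$ and at the children of $v$ is $\pi_v$. The root has the same space as its copy. Put $\K_i(v)=\K_i(v')=\{v'\}$.

\item D, B, OBJ, UNIF. Use the states and spaces of (iv), with $\K_i(v)=\{v'\}$ and $\K_i(v')=\{v\}$.

\item B, 4, 5, SDP, UNIF, for $|\A|\geq2$. The states are those of $W$. If $i$ is active at $v$, put $\K_i(v)=\{v\}$ and $\PP(i,v)=\pi_v$. Otherwise put $\K_i(v)=\emptyset$ and $\PP(i,v)=\pi_p$, where $p$ is the parent of $v$, or any child of $v$ if $v$ is the root.
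\end{enumerate}

In each model, $\Q(v)$ is $\{\pi_v\}$ or $\{\pi_v,\delta_o\}$ for $v\in W$, and $\Q(o)=\{\delta_o\}$ when $o$ is present.

The extra space does not matter. Expand $I_\A^r$ and $C_\A^1$ into their finite iterates, and write $\Diamond$ as $[\exists]P_{>0}$. Inspection of $\Theta^+$ and $\widehat{\kappa_0}$ shows that $\delta_o$ satisfies every condition following a $[\forall]$ and no condition following an $[\exists]$, since only the test letters hold at $o$. So these formulas keep their truth values on $W$.

At the new states all conjuncts of $\Theta^+$ have false antecedents, except (A8) at $o$, whose consequent is true. Hence $\Theta^+$ holds everywhere and $\Phi$ holds at the root.

Finally, we check that one of the six lists includes $\Gamma$.
\begin{itemize}
\item If $\mathrm{CON}\in\Gamma$, the failure of (a) and (d) puts $\Gamma$ under (ii) or (iii).
\item If $\Gamma$ contains neither CON nor UNIF, it falls under (i).
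\item Suppose that $\Gamma$ contains UNIF but not CON. Then $\mathrm T\notin\Gamma$, since (b) fails. If $\Gamma$ includes one of the three sets in (c), then it contains neither D nor OBJ, and $|\A|\geq2$, so (vi) applies. Otherwise (iv) applies if $\mathrm B\notin\Gamma$, and (v) applies if $\mathrm B\in\Gamma$.\qedhere
\end{itemize}
\end{proof}

\subsection{Dichotomy theorem}

We say that $I_G^r$ is \emph{definable} on a class if, for a letter $p$, the formula $I_G^rp$ is equivalent on that class to a formula of $\LC$.

\begin{theorem}[Dichotomy]\label{thm main}
Let $\A$ be finite and nonempty, and let $\Gamma$ be any set of the conditions \textup{D, T, B, 4, 5, CON, OBJ, SDP, UNIF}.
\begin{enumerate}
\item If $\Gamma$ is tame, then every $I_G^r$ is definable on $\M_\Gamma$, and validity of $\LI$-formulas in $\M_\Gamma^\sigma$ is decidable.
\item If $\Gamma$ is not tame and $0<r<1$ is rational, then $I_\A^r$ is definable neither on $\M_\Gamma$ nor on $\M_\Gamma^\sigma$. For $\LC$ extended by this one operator, validity in $\M_\Gamma^\sigma$ is $\Pi^1_1$-hard. Validity in $\M_\Gamma$ is not recursively enumerable, and it is $\Pi^1_1$-hard if $\mathrm{CON}\in\Gamma$.
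\end{enumerate}
\end{theorem}

\begin{proof}
(1) Theorem \ref{thm def} gives a computable translation of $\LI$ into $\LC$, and Theorem \ref{thm dec} applies to the result.

(2) The formula $\Phi$ is computable from the machine. By Lemmas \ref{lem sound} and \ref{lem realize}, it is satisfiable in $\M_\Gamma^\sigma$ iff the machine has a recurrent run. The same holds for $\M_\Gamma$ if $\mathrm{CON}\in\Gamma$. This proves both hardness claims.

Next take a deterministic machine and make it loop forever after halting, with exactly the states of that loop accepting. By the same lemmas, $\neg\Phi$ is valid in $\M_\Gamma$ iff the original machine does not halt. So validity in $\M_\Gamma$ is not recursively enumerable.

Validity in our classes is closed under substitution, since $\Gamma$ does not restrict valuations. A definition of $I_\A^r$ on $\M_\Gamma^\sigma$ would therefore give a computable translation into $\LC$. By Theorem \ref{thm dec}, this contradicts the hardness just proved. A definition on $\M_\Gamma$ would also be one on $\M_\Gamma^\sigma$.
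\end{proof}

\section{Adding a common prior}\label{sec prior}

Let $\A=\{1,2\}$. A \emph{common prior model} is a countable model in which $\K_1$ and $\K_2$ are equivalence relations and
\[
\mu_{i,s}=\lambda(\,\cdot\mid\K_i(s))
\]
for one countably additive probability $\lambda$ on all subsets of $S$ that is positive at every state. We call $\K_i(s)$ the \emph{$i$-cell} of $s$, and take it as the sample set. These models satisfy CON and SDP, so $I_G^r$ is definable on them.

Morris's \emph{iterated $r$-belief} \cite{Morris} is the operator $J^r$ such that $s\models J^r\varphi$ iff
\[
s\models P_{i_1,\geq r}P_{i_2,\geq r}\cdots P_{i_m,\geq r}\varphi
\]
for every nonempty alternating sequence $i_1,\dots,i_m$ of agents. It never takes the conjunction over both agents inside a probability operator. This allows us to reuse the encoding. Recurrence will now be enforced by the finite total mass of the prior.

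\begin{theorem}\label{thm prior}
For every rational $0<r<1$, validity of $\LC$ extended by $J^r$ in common prior models is $\Pi^1_1$-complete.
\end{theorem}

\begin{proof}
A countable model, its prior and a table of truth values can be coded by a set of integers, and correctness of the table is an arithmetical condition. So satisfiability is $\Sigma^1_1$.

For hardness, take the formulas of Section \ref{sec undec} for one agent, read over Markov chains, so that $[\forall]$ and $[\exists]$ can be deleted. Introduce two copies $p^1,p^2$ of each letter, except that $t^1=t^2=t$ for test letters. Extend the maps $\alpha\mapsto\alpha^i$ by commuting with the connectives and putting
\[
(P_{\geq a}\alpha)^i=P_{i,\geq a}\,\alpha^{3-i}.
\]
A common prior model $M$ determines a Markov chain $M^\flat$ on $S\times\{1,2\}$. It moves from $(s,i)$ to $(s',3-i)$ with probability $\mu_{i,s}(\{s'\})$, and $p$ holds at $(s,i)$ iff $p^i$ holds at $s$. By induction, $(s,i)\models\alpha$ iff $s\models\alpha^i$.

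Let $\Psi$ be the conjunction, for $i=1,2$, of the translations of (A1)--(A8) and of all the formulas
\begin{align}
\tau^i&\to\neg K_i\neg J^rt_{\tau,k},\label{test}\\
(g\wedge\neg\acc)^i&\to P_{i,\leq\beta}\,g^i\wedge P_{i,\geq2\beta}\,g^{3-i}.\label{grow}
\end{align}
We show that $(\widehat{\kappa_0})^1\wedge C_\A\Psi$ is satisfiable iff the machine has a recurrent run.

\smallskip\noindent\emph{From a model to a run.}
Restrict the model to the states reachable from a satisfying state, and condition $\lambda$ on them. Then $\Psi$ holds everywhere. For a test letter $t$, the formula $(\E^mt)^i$ is the alternating sequence of $m$ probability operators that starts with $i$, applied to $t$. For $m\geq1$ its truth value is constant on $i$-cells. So \eqref{test} gives (A9) in $M^\flat$. Hence $\Theta$, and with it the conclusion of Lemma \ref{lem step}, holds everywhere in $M^\flat$.

Suppose $(s,i)\models\widehat\kappa$. Put $i_0=i$, $i_{m+1}=3-i_m$ and $X_0=\{s\}$. Let $Y_m$ be the union of the $i_m$-cells meeting $X_m$, and let $X_{m+1}$ be the set of states in $Y_m$ that satisfy $g^{i_{m+1}}$. By Lemma \ref{lem step} and full support, for each $s'\in X_m$ we have $(s',i_m)\models\widehat{\kappa'}$ for some $\kappa'$ with $\kappa\to^m\kappa'$. By (A4), $X_1\neq\emptyset$.

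Assume that none of these $\kappa'$ is accepting for $m\geq1$. Then, by (A4), the antecedent of \eqref{grow} for $i_m$ holds throughout $X_m$. Summing over cells, we get
\[
\lambda(X_{m+1})\geq2\beta\lambda(Y_m)\geq2\lambda(X_m)\qquad(m\geq1).
\]
This is impossible, since $\lambda(X_1)>0$. So some state of $M^\flat$ satisfies $\widehat{\kappa'}$ for an accepting $\kappa'$ reached from $\kappa$ in at least one move. Repeating the argument gives a recurrent run.

\smallskip\noindent\emph{From a run to a model.}
Take the tree $U$ of Section \ref{sec intended} for a recurrent run as the set of states. Agent $1$ is active at even depths and agent $2$ at odd depths. For each $v$ at which $i$ is active, let $v$ and its children form an $i$-cell. Let $\{s_0\}$ be a further $2$-cell.

Put $\lambda(s_0)=1$, and $\lambda(u)=\lambda(v)\pi_v(u)/\beta$ for each child $u$ of $v$. Conditioned on the cell consisting of $v$ and its children, $\lambda$ gives each child $u$ the probability $\pi_v(u)$, and gives $v$ the probability $\pi_v(\bar v)$.

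We choose the $\varepsilon_n$ so that $\lambda$ has finite total mass. Let block $n$ consist of the nodes in the subtree of $s_n$ but not in that of $s_{n+1}$. It is finite, and its mass is at most $H_n\lambda(s_n)$ for a number $H_n$ that does not depend on these parameters. Also $\lambda(s_{n+1})=\lambda(s_n)\varepsilon_n/\beta$.

Put $\varepsilon_n=2\beta$ when $\kappa_n$ is not accepting. Treat the accepting indices $n$ in increasing order. If $n'$ is the next accepting index, choose $\varepsilon_n$ so small that the blocks $n+1,\dots,n'$ have total mass at most $2^{-n}$. The total mass is now finite, and we normalize $\lambda$.

Identify $(v,i)$ with $v$ if $i$ is active at $v$, and with $\bar v$ otherwise. Then $M^\flat$ has exactly the transitions of the chain in Lemma \ref{lem chain}. Define the valuation so that it has the same letters as well. This is possible because test letters agree at $v$ and $\bar v$. So the translations of (A1)--(A8) hold everywhere, and $(\widehat{\kappa_0})^1$ holds at $s_0$.

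The antecedents of \eqref{test} and \eqref{grow} can hold only at a node $s_n$, with $i$ active there. In its $i$-cell, $g^i$ holds only at $s_n$, which has probability $\beta$, and $g^{3-i}$ holds at $s_{n+1}$, which has probability $\varepsilon_n$. This gives \eqref{grow}.

The same cell contains $z_n$. By Lemma \ref{lem chain}, both $z_n$ and $\bar z_n$ satisfy $\E^mt_{\tau_n,k}$ for all $m\geq1$, the latter because it has the distribution of $s_n$. So $J^rt_{\tau_n,k}$ holds at $z_n$, which gives \eqref{test}.
\end{proof}

\paragraph{Remark.}
Undecidability itself does not depend on the prior. Consider the countable two-agent partition models in which each cell has an arbitrary discrete distribution. There $\LI$ is decidable, by Theorems \ref{thm def} and \ref{thm dec} with $\Gamma=\{\mathrm T,5,\mathrm{CON},\mathrm{SDP}\}$.

If we omit \eqref{grow}, the formula above is satisfiable in this class iff the machine has an infinite run. In one direction, Lemma \ref{lem step} and the conjunct $\Diamond g$ of (A4) produce the run. In the other, we use the same cells and conditional distributions. So adding $J^r$ makes this decidable logic undecidable, and $J^r$ is not definable in $\LI$ on this class.

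\section{Conclusion}

The two definitions of probabilistic common knowledge considered in \cite{TOD} lead to almost identical infinitary rules, but to very different propositional logics. For finitely many agents and countably additive models under any of the nine conditions, the logic with the iterated operators is recursively axiomatizable exactly when those operators are definable from the Fagin--Halpern ones, and in that case it is decidable. Partition models with a common prior are among the definable cases, yet with two agents they support a $\Pi^1_1$-complete logic once the hierarchy is read one agent at a time.

The criterion for definability and the failure of recursive enumerability also hold for finitely additive models. Our decision procedure uses countable additivity, and we make no decidability claim without it. Nor have we determined the exact complexity of validity for the finitely additive classes that are not tame and lack CON.

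\end{document}
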